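\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}

\title{An elementary proof of the optimality condition\\ for promotions on finite networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fibich and Golan showed that an optimal promotion in the Bass model on a network with $M$~nodes satisfies a first-order condition, which couples $2^M-1$ master equations with their adjoints. Their proof quotes the master equations and Pontryagin's maximum principle. We give a one-page proof that quotes neither and needs no perturbation estimate. It shows that if the adoption rates depend continuously on the spending, an optimal promotion maximizes the Hamiltonian at all times. The planning horizon may be finite, or infinite with a positive discount rate. The first-order condition follows wherever the spending is positive and the rates are differentiable; at zero spending it can fail. We also shorten the proof that on a homogeneous infinite complete network, nothing is gained by promoting differently to the two halves of the population.
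\end{abstract}

\section{Introduction}

In the Bass model~\cite{Bass}, a new product spreads through advertising and through word of mouth. On a network, each consumer is a node, which adopts at a random time, at a rate that depends on which of its peers have adopted. A firm can pay to strengthen either channel, and it wishes to schedule these payments so as to maximize its expected discounted profit.

The main theorem of Fibich and Golan~\cite[Theorem~1]{FG} is a necessary condition for such a schedule to be optimal on an arbitrary finite network. The purpose of this paper is to prove that theorem directly from the definition of the model, using the product rule and the fundamental theorem of calculus.

\subsection{Literature review}

Horsky and Simon~\cite{HS} studied optimal advertising in the compartmental Bass model. As far as we know, the only earlier proof of the network theorem is the one in~\cite[Appendix~A]{FG}. It is brief in print because it rests on two other theorems. The master equations of~\cite{FG-het} turn the stochastic problem into a deterministic one, and the maximum principle for general nonlinear systems~\cite{PBGM} is then applied. The standard proof of that principle changes the control on a short interval (a \emph{needle variation}), and follows the resulting perturbation of the state up to the terminal time; see~\cite{DO,PBGM}. An infinite horizon calls for a further argument, since in general the adjoint variables need not vanish at infinity~\cite{Halkin}.

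Another classical approach, which goes back to Rozonoer~\cite{Roz}, starts from a formula for the increment of the objective. For problems that are linear in the state, this formula has no remainder. Pogodaev and Staritsyn~\cite{PS24,PS25} obtained exact formulas for nonlinear problems by embedding them in linear ones, and recovered the maximum principle by a first-order expansion. Chertovskih et al.~\cite{CPSA} obtained such a formula for semilinear evolution equations by moving the time at which one control is switched to another. These extensions rely on the differentiability of the flow with respect to the initial state.

\subsection{Methodological contributions}

Our proof follows the second approach. The increment formula and the needle variation are not ours, and neither is the derivation of moment equations from products of indicators, which is common in epidemic models~\cite{KMS}. Our contribution is to assemble them into a complete proof of the network theorem from which all the estimates have disappeared. The proof has three steps.
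\begin{enumerate}
\item The master equations are the expectation of a one-line identity between indicators.
\item These equations and the revenue are linear in the state. Hence one use of the product rule gives the \emph{exact} difference between the profits of two promotions, as an integral over the times at which the promotions differ.
\item For a needle variation on $[t_0,\tau)$, the integrand does not depend on~$\tau$. Differentiating in~$\tau$ gives the theorem.
\end{enumerate}
Thus, \emph{the perturbed state is never compared with the optimal one}. The Gronwall bound, the linearized equation, and the remainder estimate that underlie the maximum principle are all unnecessary. Moreover, since the state consists of probabilities, the same lines cover an infinite horizon.

\subsection{Paper organization}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:gen} states the theorem, whose entire proof is Appendix~\ref{app:main}. The other two sections are complements, on which that proof does not depend. Section~\ref{sec:pos} shows that the adjoint problem is well posed if the horizon is finite or the discount rate is positive, and gives conditions under which the optimal spending is positive. Section~\ref{sec:uniform} revisits the comparison of uniform and non-uniform promotions in~\cite[Theorem~8]{FG}.

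\section{Model formulation}
\label{sec:model}

We use the model of~\cite{FG}. The nodes are $\cM=\{1,\dots,M\}$, and $X_j(t)\in\{0,1\}$ indicates whether $j$ has adopted by time~$t$. The planning horizon is $0<T\le\infty$, and $t$ ranges over the finite times in $[0,T]$.

A \emph{promotion} is a pair $\bs(t)=(s_p(t),s_q(t))$ of nonnegative spending rates that are piecewise continuous on bounded intervals. Values at isolated times affect nothing, so we take promotions to be right-continuous, and left-continuous at~$T$ if $T<\infty$. We write $|\bs|:=s_p+s_q$.

Given a promotion, $(X_1,\dots,X_M)$ is the Markov chain that starts from $(0,\dots,0)$, and in which $X_j$ jumps irreversibly from $0$ to~$1$ at the rate
\begin{equation}
\label{eq:model}
\lambda_j(t)=p_j(s_p(t))+\sum_{k\in\cM}q_{k\to j}(s_q(t))\,X_k(t).
\end{equation}
The external and internal influence rates $p_j,\,q_{k\to j}:[0,\infty)\to[0,\infty)$ are assumed to be continuous. The expected profit per consumer is
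\begin{equation}
\label{eq:profit}
\Pi[\bs]:=\int_0^T\pi_{\bs}\,dt,\qquad
\pi_{\bs}:=e^{-\theta t}\Big(\gamma\frac{df}{dt}-|\bs|\Big),\qquad
f:=\frac1M\sum_{j\in\cM}\E[X_j],
\end{equation}
where $\gamma>0$ is the income per sale and $\theta\ge0$ is the discount rate. A promotion is \emph{optimal} if it maximizes~$\Pi$. The revenue always lies in $[0,\gamma]$ and $\Pi[\mathbf 0]\ge0$. Hence the cost $\int_0^Te^{-\theta t}|\bs|\,dt$ of an optimal promotion is finite, even if $T=\infty$.

\section{The optimality condition on general networks}
\label{sec:gen}

Throughout, $\Omega$ runs over the nonempty subsets of~$\cM$. Let $[S_\Omega](t)$ be the probability that no node of~$\Omega$ has adopted by time~$t$, and set
\[
p_\Omega:=\sum_{m\in\Omega}p_m,\qquad
q_{k\to\Omega}:=\sum_{m\in\Omega}q_{k\to m},\qquad
[S_{\Omega,k}]:=[S_{\Omega\cup\{k\}}],\qquad
c_\Omega:=\begin{cases}\gamma/M,&|\Omega|=1,\\0,&|\Omega|>1.\end{cases}
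\]
For $\sigma=(\sigma_p,\sigma_q)\in[0,\infty)^2$, let
\begin{equation}
\label{eq:g}
g_\Omega(t,\sigma):=-p_\Omega(\sigma_p)[S_\Omega](t)
-\sum_{k\notin\Omega}q_{k\to\Omega}(\sigma_q)\big([S_\Omega](t)-[S_{\Omega,k}](t)\big).
\end{equation}
The boundary-value problem of~\cite{FG} consists of the master equations and their adjoints:
\begin{subequations}
\label{eqs:bvp}
\begin{align}
\label{eq:master}
\frac{d[S_\Omega]}{dt}&=g_\Omega(t,\bs(t)), &[S_\Omega](0)&=1,\\
\frac{d\Psi_\Omega}{dt}&=\big(\Psi_\Omega-e^{-\theta t}c_\Omega\big)
\Big(p_\Omega(s_p)+\sum_{k\notin\Omega}q_{k\to\Omega}(s_q)\Big)\nonumber\\
\label{eq:adjoint}
&\quad-\sum_{m\in\Omega}\big(\Psi_{\Omega\setminus\{m\}}-e^{-\theta t}c_{\Omega\setminus\{m\}}\big)\,
q_{m\to\Omega\setminus\{m\}}(s_q), &\Psi_\Omega(T)&=0.
\end{align}
\end{subequations}
The last sum is omitted when $|\Omega|=1$, and $\Psi_\Omega(\infty)$ means $\lim_{t\to\infty}\Psi_\Omega(t)$. This problem has exactly one solution if $T<\infty$ or $\theta>0$ (Lemma~\ref{lem:adjoint} below).

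\begin{theorem}[cf.\ {\cite[Theorem~1]{FG}}]
\label{thm:main}
In the model of Section~{\rm\ref{sec:model}}, the probabilities $[S_\Omega]$ satisfy~\eqref{eq:master} for every promotion. Let $\bs^\opt$ be an optimal promotion, let $\{[S_\Omega],\Psi_\Omega\}$ solve~\eqref{eqs:bvp} with $\bs=\bs^\opt$, and let
\[
H(t,\sigma):=e^{-\theta t}\Big(-\frac{\gamma}{M}\sum_{j\in\cM}g_{\{j\}}(t,\sigma)-|\sigma|\Big)
+\sum_\Omega\Psi_\Omega(t)\,g_\Omega(t,\sigma).
\]
Then, at every time~$t$,
\begin{equation}
\label{eq:max}
H(t,\sigma)\le H(t,\bs^\opt(t)),\qquad \sigma\in[0,\infty)^2.
\end{equation}
In particular, if the influence rates are differentiable on $(0,\infty)$, then
\begin{equation}
\label{eq:foc}
\frac{\partial H}{\partial\sigma_p}(t,\bs^\opt(t))=0\ \text{ if }s_p^\opt(t)>0,\qquad
\frac{\partial H}{\partial\sigma_q}(t,\bs^\opt(t))=0\ \text{ if }s_q^\opt(t)>0.
\end{equation}
\end{theorem}
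\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The conclusion in~\cite{FG} is the pair of equalities in~\eqref{eq:foc}. The restriction to positive spending is not written in the statement there, but it is part of the maximum principle as quoted in the proof, and it cannot be removed. For example, if the rates do not respond to spending, then $\bs^\opt\equiv\mathbf 0$ and both derivatives equal $-e^{-\theta t}$. Also, on any network the sum in~\eqref{eq:g} vanishes at $t=0$, so that $\partial H/\partial\sigma_q=-1$ there. The stronger conclusion~\eqref{eq:max} covers these cases too.

\section{Positivity of optimal promotions}
\label{sec:pos}

We now show that for the square-root response used in most of~\cite{FG}, the restriction in~\eqref{eq:foc} is satisfied at all $t>0$. This follows from the signs of the weights
\[
w_\Omega(t):=c_\Omega-e^{\theta t}\Psi_\Omega(t).
\]

\begin{lemma}
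\label{lem:adjoint}
Let $T<\infty$ or $\theta>0$. For every promotion, problem~\eqref{eqs:bvp} has a unique solution. It satisfies $w_\Omega(t)\ge0$ for all~$\Omega$, and $w_{\{j\}}(t)>0$ for all~$j$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:adjoint}.
\end{proof}

\begin{corollary}
\label{cor:pos}
In the setting of Theorem~{\rm\ref{thm:main}}, let $T<\infty$ or $\theta>0$. Assume that the influence rates are nondecreasing, and that $p_j(0)>0$ for all~$j$. Assume also that at least one~$p_j$, and at least one $q_{k\to j}$ with $k\ne j$, have an infinite right derivative at zero. Then $s_p^\opt(t)>0$ for all~$t$, and $s_q^\opt(t)>0$ for all $t>0$.
\end{corollary}
\begin{proof}
We have $e^{\theta t}H=-\sum_\Omega w_\Omega g_\Omega-|\sigma|$. By~\eqref{eq:g} and Lemma~\ref{lem:adjoint}, this can be written as
\[
e^{\theta t}H(t,\sigma)=\sum_j\alpha_j(t)\,p_j(\sigma_p)+\sum_{k\ne j}\beta_{kj}(t)\,q_{k\to j}(\sigma_q)-\sigma_p-\sigma_q,
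\]
where $\alpha_j\ge w_{\{j\}}\,\mathbb P(X_j=0)$ and $\beta_{kj}\ge w_{\{j\}}\,\mathbb P(X_j=0,\,X_k=1)$. Let $K$ bound $\sum_j\lambda_j$ on $[0,t]$. At time~$t$, there are no adopters with probability at least $e^{-Kt}$, and $k$ is the only adopter with probability at least $p_k(0)\,t\,e^{-Kt}$. Hence $\alpha_j(t)>0$, and $\beta_{kj}(t)>0$ if $t>0$. Therefore $H$ has slope $+\infty$ in~$\sigma_p$ at $\sigma_p=0$, and for $t>0$ also in~$\sigma_q$ at $\sigma_q=0$. Now apply~\eqref{eq:max}.
\end{proof}

\section{Uniform versus non-uniform promotions}
\label{sec:uniform}

Split a homogeneous infinite complete network into two halves, and apply the promotion $\bs^k=(s_p^k,s_q^k)$ to half~$k$. As in~\cite[Section~8]{FG}, the adoption levels of the halves are given by
\begin{equation}
\label{eq:halves}
\frac{df_k}{dt}=\Big(\frac12-f_k\Big)\Big(p_0+b_p\sqrt{s_p^k}+\big(q_0+b_q\sqrt{s_q^k}\,\big)z\Big),
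\qquad f_k(0)=0,\qquad k=1,2,
\end{equation}
where $z:=f_1+f_2$ and $p_0,q_0,b_p,b_q\ge0$. The profit $\Pi[\bs^1,\bs^2]$ is the integral in~\eqref{eq:profit}, with $z$ in place of~$f$ and $\frac12(|\bs^1|+|\bs^2|)$ in place of~$|\bs|$. Define a uniform promotion $\bs$ by
\[
\sqrt{s_p}:=\tfrac12\Big(\sqrt{s_p^1}+\sqrt{s_p^2}\Big),\qquad
\sqrt{s_q}:=\tfrac12\Big(\sqrt{s_q^1}+\sqrt{s_q^2}\Big).
\]
Its profit $\Pi[\bs]$ is the integral in~\eqref{eq:profit}, where now
\begin{equation}
\label{eq:bass}
\frac{df}{dt}=(1-f)(P+Qf),\quad f(0)=0,\qquad P:=p_0+b_p\sqrt{s_p},\quad Q:=q_0+b_q\sqrt{s_q}.
\end{equation}

\begin{theorem}[{\cite[Theorem~8]{FG}}]
\label{thm:uniform}
Let $\gamma>0$, $\theta\ge0$, and $0<T\le\infty$. Then $\Pi[\bs^1,\bs^2]\le\Pi[\bs]$. If $\Pi[\bs]$ is finite, as it always is for $T<\infty$, equality holds exactly when $\bs^1\equiv\bs^2$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:uniform}.
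\end{proof}

The reason is that averaging the adoption rates of the halves produces the \emph{geometric} mean of their fractions of nonadopters, whereas the actual fraction of nonadopters is the \emph{arithmetic} mean. The proof in~\cite{FG} arrives at the reciprocal of this geometric mean through a chain of four auxiliary functions and their differential equations. Identifying it at the outset removes that computation.

\appendix

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Step 1: The master equations.}
The indicator $Y_\Omega:=\prod_{m\in\Omega}(1-X_m)$ has mean $[S_\Omega]$, and satisfies $X_kY_\Omega=Y_\Omega-Y_{\Omega\cup\{k\}}$. By~\eqref{eq:model}, it drops from $1$ to~$0$ at the rate
\[
Y_\Omega\sum_{m\in\Omega}\lambda_m
=p_\Omega Y_\Omega+\sum_{k\notin\Omega}q_{k\to\Omega}\big(Y_\Omega-Y_{\Omega\cup\{k\}}\big),
\]
and it has no other jumps. Taking expectations gives~\eqref{eq:master}.

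Call the column vector $x:=([S_\Omega])$ the \emph{state}, and write~\eqref{eq:g} as $(g_\Omega)=A(\sigma)x$. Off the diagonal, column~$\Omega$ of the matrix~$A$ has the entries $q_{m\to\Omega\setminus\{m\}}$ in the rows $\Omega\setminus\{m\}$, and zeros elsewhere. Hence, with the row vectors $\Psi:=(\Psi_\Omega)$ and $c:=(c_\Omega)$, equations~\eqref{eqs:bvp} and~\eqref{eq:profit} read
\begin{equation}
\label{eq:matrix}
x'=A(\bs)x,\qquad
\Psi'=-(\Psi-e^{-\theta t}c)A(\bs),\qquad
\pi_{\bs}=-e^{-\theta t}\big(cA(\bs)x+|\bs|\big).
\end{equation}

\paragraph{Step 2: The difference of two profits.}
From now on $\bs=\bs^\opt$, and $x$ and $\Psi$ correspond to this promotion. Put
\[
\cH(t,y,\sigma):=(\Psi(t)-e^{-\theta t}c)A(\sigma)y-e^{-\theta t}|\sigma|,
\qquad\text{so that}\quad H(t,\sigma)=\cH(t,x(t),\sigma).
\]
Let $\bu$ be a promotion that equals $\bs$ outside a bounded interval, and let $y$ be its state. Then $y'=A(\bu)y$, so by~\eqref{eq:matrix} and the product rule,
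\begin{align*}
\pi_{\bu}+(\Psi y)'
&=(\Psi-e^{-\theta t}c)\big(A(\bu)-A(\bs)\big)y-e^{-\theta t}|\bu|\\
&=\cH(t,y,\bu)-\cH(t,y,\bs)-e^{-\theta t}|\bs|.
\end{align*}
Integrate over $[0,T]$. Since $\Psi(T)=0$ and the entries of~$y$ lie in $[0,1]$, the term $(\Psi y)'$ contributes $-\Psi(0)x(0)$, whether $T$ is finite or not. This number and the finite cost of~$\bs$ do not depend on~$\bu$. Subtracting the case $\bu=\bs$ therefore leaves
\begin{equation}
\label{eq:increment}
\Pi[\bu]-\Pi[\bs]=\int_0^T\big(\cH(t,y,\bu)-\cH(t,y,\bs)\big)\,dt.
\end{equation}

\paragraph{Step 3: The maximum condition.}
Fix $t_0<T$ and $\sigma\in[0,\infty)^2$. For $t_0<\tau<T$, let $\bu=\sigma$ on $[t_0,\tau)$ and $\bu=\bs$ elsewhere. On $[t_0,\tau)$ the state of~$\bu$ is $\xi(t):=e^{(t-t_0)A(\sigma)}x(t_0)$. By~\eqref{eq:increment} and the optimality of~$\bs$,
\[
\int_{t_0}^{\tau}\big(\cH(t,\xi(t),\sigma)-\cH(t,\xi(t),\bs(t))\big)\,dt\le0.
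\]
The integrand is right-continuous and does not depend on~$\tau$. Hence its value at~$t_0$, which is $H(t_0,\sigma)-H(t_0,\bs(t_0))$, is at most zero. This proves~\eqref{eq:max} for $t<T$, and by continuity also for $t=T<\infty$. Finally, \eqref{eq:foc} holds because a derivative vanishes at an interior maximum. \qed

\section{Proof of Lemma~\ref{lem:adjoint}}
\label{app:adjoint}

Equation~\eqref{eq:master} is a linear initial-value problem, so it has a unique solution. Let $U(\tau,t)$, $\tau\ge t$, be its transition matrix:
\[
\partial_\tau U=A(\bs(\tau))\,U,\qquad \partial_tU=-U\,A(\bs(t)),\qquad U(t,t)=I.
\]
Inequalities below are entrywise, and $\one$ is the column of ones. For a large constant~$\kappa$ we have $A(\bs)+\kappa I\ge0$ on $[t,\tau]$, so Picard iteration gives $e^{\kappa(\tau-t)}U(\tau,t)\ge I$. Thus $U\ge0$, and its diagonal is positive. Since $A\one=-(p_\Omega)\le0$, we also have $\partial_tU\one\ge0$, and so $U\one\le\one$. Hence the entries of~$U$ lie in $[0,1]$.

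We solve~\eqref{eq:adjoint} by variation of constants (see~\cite{AV} for formulas of this type on infinite horizons). Let
\[
\varphi(t):=e^{-\theta T}c\,U(T,t)+\theta\int_t^Te^{-\theta\tau}c\,U(\tau,t)\,d\tau,
\]
where the first term is omitted if $T=\infty$. Writing $U(\tau,t)=U(\tau,0)U(t,0)^{-1}$ and differentiating gives $\varphi'=-\theta e^{-\theta t}c-\varphi A(\bs)$. Therefore $\Psi:=e^{-\theta t}c-\varphi$ satisfies the adjoint equation in~\eqref{eq:matrix}. It vanishes at~$T$; for $T=\infty$ this is because $0\le\varphi_\Omega\le\gamma e^{-\theta t}$. The signs of $w=e^{\theta t}\varphi$ follow from those of~$U$.

Finally, the difference $D$ of two solutions satisfies $D'=-DA(\bs)$. Hence $D(t)=D(\tau)U(\tau,t)$, and letting $\tau\to T$ gives $D(t)=0$. \qed

\section{Proof of Theorem~\ref{thm:uniform}}
\label{app:uniform}

Let $h:=1-\sqrt{(1-2f_1)(1-2f_2)}$. The geometric mean is at most the arithmetic mean, so $z\le h$. Solving~\eqref{eq:halves} as a linear equation for $1-2f_k$ shows that both factors are positive, and that $1-h=\exp\big(-\int_0^t(P+Qz)\big)$. Therefore
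\[
h'=(1-h)(P+Qz)\le(1-h)(P+Qh).
\]
Subtracting~\eqref{eq:bass} gives $(h-f)'\le\big(Q(1-h-f)-P\big)(h-f)$. Since $h(0)=f(0)$, we conclude that $z\le h\le f$. Hence, for every finite $\tau\le T$,
\[
\int_0^\tau e^{-\theta t}(f-z)'\,dt=e^{-\theta\tau}(f-z)(\tau)+\theta\int_0^\tau e^{-\theta t}(f-z)\,dt\ge0,
\]
so the uniform promotion earns at least as much revenue. It also spends no more, because
\[
\tfrac12\big(|\bs^1|+|\bs^2|\big)-|\bs|
=\tfrac14\Big(\sqrt{s_p^1}-\sqrt{s_p^2}\Big)^2+\tfrac14\Big(\sqrt{s_q^1}-\sqrt{s_q^2}\Big)^2.
\]
If $\bs^1\not\equiv\bs^2$, this saving is positive on an interval, and so the inequality is strict when $\Pi[\bs]$ is finite. If $\bs^1\equiv\bs^2$, then $z=f$ and the profits coincide. \qed

\end{document}
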